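# Sharp total variation bounds for the dynamic Whittle approximation of Gaussian locally stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic Whittle likelihood of Tang, Kirch, Lee and Meyer treats moving periodogram ordinates, computed from windows of length $2m+1$ in a series of length $T$, as independent exponential variables. The total variation distance between this model and the true joint law of the ordinates is determined up to constant factors, for $m\to\infty$ and $m=o(T)$. The series is assumed to be a Gaussian locally stationary linear process with a smooth summable filter and a positive spectral density that varies in time. With thinning factor 2 or 3, the distance has order $\min\{1,\,T^{1/2}m^{-3/4}+m^2T^{-3/2}\}$. It therefore tends to zero if and only if $T^{2/3}\ll m\ll T^{3/4}$, and its smallest order is $T^{-1/22}$. Without thinning it tends to one. For the windows $m=O(T^{2/3})$ of the original theory, no reordering of the frequencies makes it tend to zero.

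## 1 Introduction

Frequency domain inference rests on the idea that periodogram ordinates behave like independent exponential variables (Whittle, 1957). For stationary Gaussian series with a regular spectral density, Choudhuri et al. (2004) proved that the true law and the Whittle model are mutually contiguous. Results for independent observations can then be transferred to time series. Ghosal and van der Vaart (2007) obtain posterior contraction rates in this way, and Kirch et al. (2019) extend the argument to a corrected likelihood.

For locally stationary processes (Dahlhaus, 1997), Tang et al. (2023) proposed the *dynamic Whittle likelihood*. It uses the moving periodogram of Häfner and Kirch (2017), in which a window of length $2m+1$ advances by one observation whenever the frequency advances by one step. They prove posterior consistency and contraction rates for $m^3=O(T^2)$, with their best rate at $m\propto T^{1/3}$. The likelihood itself is supported by approximations of single ordinates and by covariance bounds (their Proposition P.1). These do not control the joint law of all ordinates. We ask how far they can be strengthened.

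For Gaussian processes under the regularity conditions of Section 2, with a spectral density that varies in time, the answer is as follows. With thinning factor 2 or 3, the total variation distance between the true law of the ordinates and the dynamic Whittle model has the exact order
$$\min\Big\{1,\ \frac{T^{1/2}}{m^{3/4}}+\frac{m^2}{T^{3/2}}\Big\}.$$
The model is thus asymptotically exact precisely for $T^{2/3}\ll m\ll T^{3/4}$, a range that begins where the theory of Tang et al. ends. At $m\propto T^{1/3}$ it is asymptotically singular to the truth. The threshold $T^{2/3}$ is caused by moving the window. It persists under every reordering of the frequencies, whereas periodograms on disjoint blocks allow shorter windows.

The closest earlier results are the contiguity theorem above and the asymptotic equivalence theorems of Golubev et al. (2010) for stationary series and of Butucea et al. (2024) for locally stationary series. The equivalence theorems compare experiments in Le Cam's sense and do not describe the law of a given collection of ordinates. We know of no earlier total variation or contiguity result for the moving periodogram.

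Section 2 introduces the setting, Section 3 states the results and Section 4 discusses their scope. All proofs are in Section A of the supplementary material.

## 2 The dynamic Whittle measure

We observe $X_t=X_{t,T}$ for $t=1-m,\dots,T+m$. Put $N=2m+1$ and $\lambda_j=2j/N$.

**Assumption $\mathcal A$.1.** *As $T\to\infty$, we have $m\to\infty$ and $m/T\to0$.*

Fix $K\ge1$ and $\kappa>0$. Let $\ell(k)=1$ for $|k|\le1$ and $\ell(k)=|k|\ln^{1+\kappa}|k|$ otherwise.

**Assumption $\mathcal A$.2.** *We have $X_{t,T}=\sum_{k\in\mathbb Z}a_{t,T}(k)\varepsilon_{t-k}$ with i.i.d. standard normal $\varepsilon_t$. There are real functions $a(\cdot,k)$ on $[-1/K,1+1/K]$ such that:*

*(a) $|a_{t,T}(k)-a(t/T,k)|\le K/(T\ell(k))$, and $|\partial_u^pa(u,k)|\le K/\ell(k)$ for $p=0,1,2$;*

*(b) $\sum_k|k\,a(u,k)|\le K$ for all $u$;*

*(c) $f_0(u,\lambda):=\frac1{2\pi}\big|\sum_ka(u,k)e^{-\mathrm i\pi\lambda k}\big|^2\ge1/K$ on $[0,1]^2$.*

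Apart from Gaussianity, these conditions are among those of Tang et al. (2023). We impose them on a neighbourhood of $[0,1]$ because the outer windows extend beyond $\{1,\dots,T\}$.

**Definition 1** (Designs). A *design* is a list of pairs $(t_s,j_s)$, $s=1,\dots,n$. Its ordinates are
$$\mathrm{MI}_s=\frac1{2\pi N}\Big|\sum_{|x-t_s|\le m}X_xe^{-\mathrm i\pi\lambda_{j_s}x}\Big|^2 .$$
We consider three kinds. In each of them $j=1,\dots,m$, and the pairs with a common $l$ form a *sweep*.

- The *moving design* with thinning factor $i\in\{1,2,3\}$ consists of $(i(l-1)m+j,\,j)$ for $1\le l\le\lceil (T-m)/(im)\rceil$.
- A *reordered design* consists of $(i(l-1)m+p_l(j),\,j)$ for the same $l$, where the $p_l$ are arbitrary permutations of $\{1,\dots,m\}$.
- The *block design* consists of $((l-1)N+m+1,\,j)$ for $1\le l\le\lfloor T/N\rfloor$.

In all cases $n\asymp T$.

**Definition 2** (Dynamic Whittle measure). Let $P_T$ be the joint law of $\mathrm{MI}_1,\dots,\mathrm{MI}_n$. The *dynamic Whittle measure* $Q_T$ is the law of independent exponential variables with means $f_0(t_s/T,\lambda_{j_s})$. We write
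$$d_T=d_{TV}(P_T,Q_T)=\sup_B|P_T(B)-Q_T(B)|.$$

For the moving design, the density of $Q_T$ is the likelihood $L^{(i)}_{DW}(f_0)$ in (2.4) of Tang et al. (2023).

## 3 Accuracy of the dynamic Whittle approximation

### 3.1 The exact order

Let
$$\psi_T=\frac{T^{1/2}}{m^{3/4}}+\frac{m^2}{T^{3/2}}.$$

**Theorem 3.1.** *Under Assumptions $\mathcal A$.1 and $\mathcal A$.2, the following holds for the moving design and all large $T$.*

*(a) If $i\in\{2,3\}$, then $d_T\le C\psi_T$, where $C$ depends only on $K$ and $\kappa$.*

*(b) If $i\in\{2,3\}$ and $f_0(u,\lambda)$ is not constant in $u$, then, with positive constants that may also depend on $f_0$,*
$$d_T\ge c\min\{1,\psi_T\}\qquad\text{and}\qquad d_T\ge1-C\psi_T^{-2}.$$

*(c) If $i\in\{2,3\}$ and the filter is constant, $a_{t,T}(k)=a(u,k)=a(k)$, then all three bounds hold with $\psi_T$ replaced by $T^{1/2}m^{-3/4}$.*

*(d) If $i=1$, then $d_T\ge1-C/T$.*

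*Remark.* In case (b), $d_T\to0$ if and only if $m/T^{2/3}\to\infty$ and $m/T^{3/4}\to0$. The smallest order of $d_T$ is $T^{-1/22}$, attained at $m\asymp T^{8/11}$.

The two terms have different origins. For white noise, Fourier coefficients that are $d$ steps apart in a sweep have a correlation of modulus
$$\frac{|\sin(\pi d^2/N)|}{N\sin(\pi d/N)}.$$
This has order $m^{-1/2}$ for about $\sqrt m$ values of $d$. Time variation adds a correlation of order $m/T$ between neighbouring frequencies. The fourth powers of these correlations, summed over all pairs, have order $\psi_T^2$.

### 3.2 Other designs

The correlations at distance $d\asymp\sqrt m$ might seem to be an artefact of visiting the frequencies in increasing order. The next result shows that no other order removes the obstruction. Put
$$\eta_T=\frac{T^{1/2}\ln m}{m}+\frac{m^2}{T^{3/2}}.$$

**Theorem 3.2.** *Under Assumptions $\mathcal A$.1 and $\mathcal A$.2, the following holds for all large $T$, with $C$ depending only on $K$ and $\kappa$.*

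*(a) If $m^3=O(T^2)$, then every reordered design with $i\in\{1,2,3\}$ satisfies*
$$d_T\ge\big(1+Cm^{3/2}/T\big)^{-1}.$$

*(b) The block design satisfies $d_T\le C\eta_T$.*

In particular, for $T^{1/2}\ln T\ll m\ll T^{2/3}$, we have $d_T\to0$ for the block design and $d_T\to1$ for every reordered design.

### 3.3 Consequences for Bayesian inference

**Corollary 3.3.** *Consider the moving design with $i\in\{2,3\}$ under Assumptions $\mathcal A$.1 and $\mathcal A$.2.*

*(a) There is $C_0=C_0(K,\kappa)$ such that, if $C_0T^{2/3}\le m=O(T^{3/4})$, then $Q_T(B_T)\to0$ implies $P_T(B_T)\to0$ for all events $B_T$. This implication fails if $m=o(T^{2/3})$. It also fails if $m/T^{3/4}\to\infty$ and $f_0$ is not constant in $u$.*

*(b) Take any prior, possibly depending on $T$, on the processes that satisfy Assumption $\mathcal A$.2 with given $K,\kappa$. The total variation distance between the dynamic Whittle posterior and the exact posterior given the ordinates has expectation at most $C\psi_T$ under the true prior predictive law.*

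In the range of part (a), every consistency or contraction statement proved for independent exponential observations holds for the actual ordinates, whatever the prior and the loss. When $\psi_T\to0$, Theorem 3.1 also transfers limit distributions and coverage probabilities.

## 4 Discussion and outlook

The lower bounds concern the joint law of the ordinates. They are compatible with the consistency theorem of Tang et al. (2023), because a smooth mean can be estimated under a misspecified dependence structure. They do show that for $m=o(T^{2/3})$ such a theorem cannot be obtained from contiguity. In that range, a quadratic statistic of the ordinates rejects the dynamic Whittle model at the true spectral density with probability tending to one.

The upper bounds need a condition on the innovations beyond moments. For i.i.d. random signs the ordinates are discrete, so $d_T=1$. We do not treat non-Gaussian innovations with a density, nor the information lost in passing from the series to its ordinates. Contiguity also remains open when $m\asymp T^{2/3}$ but $m<C_0T^{2/3}$.

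# Supplementary material

## A Proofs

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_4$ for the operator, Frobenius and Schatten 4-norms. Positive constants $c,C$ may change from line to line. They depend only on $K,\kappa$ unless stated otherwise. We use the following published results.

**Proposition P.1.**

(a) (Maximal large sieve; Montgomery, 1982.) If $b$ is supported on $3m$ consecutive integers, then, with $J$ ranging over intervals,
$$\sum_{j=0}^{N-1}\max_J\Big|\sum_{x\in J}b_xe^{2\pi\mathrm ijx/N}\Big|^2\le CN|b|^2.$$

(b) (Pisier, 1986; Janson, 1997.) For a standard normal vector $g$ and a smooth integrable $\Psi$,
$$\operatorname{Var}\Psi(g)\le \mathrm E|\nabla\Psi(g)|^2,\qquad \mathrm Ee^{\Psi(g)-\mathrm E\Psi(g)}\le \mathrm Ee^{\pi^2|\nabla\Psi(g)|^2/8}.$$
Polynomials of degree at most four satisfy $\mathrm E\Psi(g)^4\le C(\mathrm E\Psi(g)^2)^2$.

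(c) (Tropp, 2012; Lust-Piquard, 1986.) Let $\Xi_s$ be real $d\times d$ matrices with $\sum\Xi_s\Xi_s^\top\preceq V$ and $\sum\Xi_s^\top\Xi_s\preceq V$. Let $\Xi=\sum\pm\Xi_s$ with independent fair signs. Then
$$\mathrm P(\|\Xi\|\ge x)\le2d\,e^{-x^2/(2\|V\|)},\qquad \mathrm E\|\Xi\|_4^4\le C\operatorname{tr}V^2.$$

(d) (Geometric Brascamp–Lieb inequality; Ball, 1989.) If $u_r$ are unit vectors, $c_r>0$ and $\sum c_ru_ru_r^\top\preceq I$, then all measurable $f_r\ge0$ satisfy
$$\mathrm E\prod_rf_r(u_r^\top g)^{c_r}\le\prod_r\big(\mathrm Ef_r(g_1)\big)^{c_r}.$$
The usual statement has $\sum c_ru_ru_r^\top=I$. Adding constant functions gives this version.

We first normalize the ordinates. Extend the indices to $s\in\{\pm1,\dots,\pm n\}$ by $t_{-s}=t_s$ and $j_{-s}=-j_s$. Put $\omega_s=2\pi j_s/N$ and
$$g_s(x)=N^{-1/2}e^{-\mathrm i\omega_sx}\,\mathbb 1\{|x-t_s|\le m\}.$$
Let
$$c(u,k)=\sum_\nu a(u,\nu)a(u,\nu+k),\qquad F(u,\omega)=\sum_kc(u,k)e^{-\mathrm i\omega k}.$$
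Then $F_s:=F(t_s/T,\omega_s)=2\pi f_0(t_s/T,\lambda_{|j_s|})\in[c,C]$. With $\langle g,b\rangle=\sum_x\overline{g(x)}b(x)$, define
$$Z_s=F_s^{-1/2}\langle g_s,X\rangle,\qquad \alpha_{rs}=\mathrm EZ_r\overline{Z_s}-\mathbb 1\{r=s\}.$$

For $s\ge1$ let $Y_s=\sqrt2(\operatorname{Re}Z_s,\operatorname{Im}Z_s)^\top$ and
$$R_s=|Y_s|^2/2=\mathrm{MI}_s/f_0(t_s/T,\lambda_{j_s}).$$
Thus $d_T=d_{TV}(P,Q)$, where $P$ is the law of $(R_s)$ and $Q$ is the product of standard exponential laws.

Write the covariance matrix of $Y=(Y_s)$ as $I+A$, with $2\times2$ blocks $A_{rs}$. Since $(Z_s,Z_{-s})$ is a fixed unitary image of $Y_s$,
$$\|A\|=\|\alpha\|,\qquad \|A_{rs}\|_F^2=\sum_{\pm,\pm}|\alpha_{\pm r,\pm s}|^2.$$
For positive indices, set $h_{ss}=0$ and
$$h_{rs}=\operatorname{cov}(R_r,R_s)=\tfrac12\|A_{rs}\|_F^2\ge|\alpha_{rs}|^2\quad(r\ne s).$$
Finally, let
$$\sigma^2=\sum_{r,s}h_{rs}^2,\qquad \beta^2=\sum_s\|A_{ss}\|_F^2 .$$

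Section A.1 estimates these quantities. Sections A.2 and A.3 bound $d_{TV}(P,Q)$ from above and below for a general Gaussian vector $Y$.

### A.1 Covariances of the moving Fourier coefficients

Let $\Gamma$ be the covariance matrix of the observations, and let $\mathcal C_{xy}=c(x/T,y-x)$ on the same index range.

**Proposition A.1.** *We have $\|\Gamma\|\le C$, $\|\Gamma-\mathcal C\|\le CT^{-1/3}$ and $\|\Gamma-\mathcal C\|_F^2\le CT^{-1/3}$.*

*Proof.* We use Schur's test: the squared operator norm is at most the largest absolute row sum times the largest absolute column sum. We have $\Gamma=\mathcal B\mathcal B^\top$ with $\mathcal B_{xz}=a_{x,T}(x-z)$, and $\|\mathcal B\|\le C$ because $\sum1/\ell(k)<\infty$.

Put $H=T^{2/3}$ and $a^H(u,k)=a(u,k)\mathbb 1\{|k|\le H\}$. Let $\mathcal B^H_{xz}=a^H(x/T,x-z)$, and define $\mathcal C^H$ like $\mathcal C$ with $a^H$ in place of $a$. By Assumption $\mathcal A$.2, both $\mathcal B-\mathcal B^H$ and $\mathcal C-\mathcal C^H$ have absolute row sums at most $C/H$ and absolute column sums at most $C$. Their operator norms are therefore at most $CH^{-1/2}$, and their squared Frobenius norms at most $CT/H^2$. The same bounds follow for $\Gamma-\mathcal B^H(\mathcal B^H)^\top$.

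The $(x,x+k)$ entry of $\mathcal B^H(\mathcal B^H)^\top-\mathcal C^H$ vanishes for $|k|>2H$. Otherwise its modulus is at most
$$\frac{K^2}{T}\sum_\nu\frac{|k|}{\ell(\nu)\ell(\nu+k)}\le\frac{K^2}{T}\sum_\nu\frac{|\nu|+|\nu+k|}{\ell(\nu)\ell(\nu+k)}\le\frac CT.$$
So the operator norm and the squared Frobenius norm of this matrix are at most $CH/T$. Since $H^{-1/2}=T/H^2=H/T=T^{-1/3}$, the claim follows. □

Let $\phi_s(x)=F(x/T,\omega_s)-F_s$, and define $\rho_s$ by $\mathcal Cg_s=F_sg_s+\phi_sg_s+\rho_s$. Then $\alpha=\alpha^{(0)}+\alpha^{(1)}+\alpha^{(2)}+\alpha^{(3)}$, where the numbers $\sqrt{F_rF_s}\,\alpha^{(k)}_{rs}$ are, for $k=0,1,2,3$,
$$F_s\big(\langle g_r,g_s\rangle-\mathbb 1\{r=s\}\big),\qquad\langle g_r,\phi_sg_s\rangle,\qquad\langle g_r,\rho_s\rangle,\qquad\langle g_r,(\Gamma-\mathcal C)g_s\rangle .$$
These terms describe window overlap, time variation, leakage and a remainder. Put $w=(m/T)^2+1/m$. Note that $w\ge T^{-2/3}$ and $Tw^2\le C\eta_T^2\le C\psi_T^2$.

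**Proposition A.2.** *(a) All designs of Definition 1 satisfy*
$$\|A\|\le C,\qquad \beta\le C\eta_T,\qquad \max_s\sum_r|\alpha_{rs}-\alpha^{(0)}_{rs}|^2\le Cw .$$

*(b) For the block design, $\alpha^{(0)}=0$. For the moving design with $i\in\{2,3\}$,*
$$\max_s\sum_r|\alpha^{(0)}_{rs}|^2\le Cm^{-1/2},\qquad\max_s\sum_r|\alpha^{(0)}_{rs}|^4\le Cm^{-3/2}.$$

*Proof.* (a) The windows of one sweep lie in an interval of at most $3m$ integers, and each time point belongs to at most three of these intervals. Proposition P.1(a) gives
$$\sum_r|\langle g_r,b\rangle|^2\le C|b|^2\quad\text{for all }b. \tag{A.1}$$
Together with Proposition A.1, this yields $\|A\|\le C$ and
$$\|\alpha^{(3)}\|\le CT^{-1/3},\qquad\|\alpha^{(3)}\|_F^2\le CT^{-1/3}. \tag{A.2}$$

Let $W$ be the window of $g_s$. Then
$$\rho_s(x)=N^{-1/2}e^{-\mathrm i\omega_sx}\sum_kc(x/T,k)e^{-\mathrm i\omega_sk}\big(\mathbb 1_W(x+k)-\mathbb 1_W(x)\big).$$
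Let $d(x)\ge1$ be the distance from $x$ to the nearest integer at which $\mathbb 1_W$ takes the other value. Only terms with $|k|\ge d(x)$ contribute, and $\sum_k|k\,c(u,k)|\le C$. Hence $|\rho_s(x)|\le CN^{-1/2}/d(x)$. Each value of $d(x)$ occurs at most four times, so
$$|\rho_s|^2\le C/m,\qquad|\alpha^{(2)}_{rs}|\le C\ln m/m. \tag{A.3}$$
On $W$, the supremum and the total variation of $\phi_s$ are at most $Cm/T$, and
$$\phi_s(t_s+\nu)=\partial_uF(t_s/T,\omega_s)\,\nu/T+O(m^2/T^2). \tag{A.4}$$
In particular $|\phi_sg_s|\le Cm/T$. Now (A.1)–(A.3) give the third assertion.

To bound $\beta$, note that $\alpha^{(0)}_{\pm s,s}=0$. By (A.4) and the symmetry of the window, $|\alpha^{(1)}_{ss}|\le C(m/T)^2$. Summation by parts gives
$$|\alpha^{(1)}_{-s,s}|\le \frac{Cm/T}{\operatorname{dist}(2j_s,N\mathbb Z)}.$$
The squares of these last bounds sum to at most $C(m/T)^2$ in each of the $O(T/m)$ sweeps. Therefore
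$$\beta^2\le C\Big(\frac{m^4}{T^3}+\frac mT+\frac{T\ln^2m}{m^2}+T^{-1/3}\Big).$$
Both $m/T$ and $T^{-1/3}$ are at most $Tw^2$, so $\beta\le C\eta_T$.

(b) Suppose that the windows of $g_r$ and $g_s$ share $o$ points, and let $k=\operatorname{dist}(j_r-j_s,N\mathbb Z)$. Always $|\langle g_r,g_s\rangle|\le o/N$. If $k\ge1$, then
$$|\langle g_r,g_s\rangle|=\frac{|\sin(\pi k(N-o)/N)|}{N\sin(\pi k/N)}\le\min\Big\{\frac{N-o}N,\frac1{2k}\Big\}. \tag{A.5}$$
This settles the block design.

For the moving design put $d=\big||j_r|-|j_s|\big|$. Then $k\ge d$, whatever the signs. Within a sweep $N-o=d$. For $i\ge2$, adjacent sweeps have $o\le d+1$, and more distant sweeps have $o=0$. Thus
$$|\alpha^{(0)}_{rs}|\le C\min\{(d+1)/N,\ 1/(d+1)\}.$$
For fixed $s$, each $d$ occurs for at most twelve $r$ with $o>0$. Summation over $d$ finishes the proof. □

The next proposition is the reason why reordering does not help.

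**Proposition A.3.** *Let $p$ be a permutation of $\{1,\dots,m\}$, and put $x(j,k)=(k-j)|p(k)-p(j)|/N$ for $j<k$. For all large $m$, uniformly in $p$,*
$$\sum_{j<k}\frac{\sin^4(\pi x(j,k))}{(k-j)^4}\ge c\,m^{-1/2}.$$

*Proof.* Call the interval $[j,k]$, of length $k-j$, *steep* if $x(j,k)>1/8$. Let $L=\lceil\sqrt N\rceil$. For each $j\le m-2L$, at most $L/4$ of the integers $k\in(j+L,j+2L]$ satisfy $|p(k)-p(j)|\le L/8$. All the others give steep intervals. So there are at least $cmL$ steep intervals of length at most $2L$.

Start from any of these. Split it into two halves whose integer lengths $d_1,d_2$ differ by at most one, and pass to a steep half. Repeat this as long as possible, and call the last interval *terminal*. A terminal interval of length one has $x<1/2$. Any other terminal interval has no steep half, so the triangle inequality gives
$$x\le\frac{d_1+d_2}8\Big(\frac1{d_1}+\frac1{d_2}\Big)\le\frac9{16}.$$
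Hence $\sin(\pi x)\ge\sin(\pi/8)$ for every terminal interval.

Suppose a terminal interval of length $d$ is reached in $\nu$ steps from an interval of length $D\le2L$. Then $|d-2^{-\nu}D|<1$ and $2^\nu\le4L/d$. Given the terminal interval and $\nu$, there are at most $2^{\nu+1}$ choices of $D$ and $2^\nu$ sequences of left and right moves. These determine the initial interval. Each terminal interval therefore arises from at most $C(L/d)^2$ initial ones.

It follows that $\sum(L/d)^2\ge cmL$, the sum being over distinct terminal intervals. As $d\le2L$, we obtain $\sum d^{-4}\ge cm/L^3\ge cm^{-1/2}$. □

**Proposition A.4.** *For all large $T$:*

*(a) every reordered design, including the moving one, has $\sigma^2\ge cTm^{-3/2}-CTw^2$;*

*(b) the moving design has $\sigma\ge c(f_0)\psi_T$ if $f_0$ is not constant in $u$;*

*(c) the moving design with $i=1$ has $\sigma^2\ge cT$.*

*Proof.* We use $\sigma^2\ge\sum_{r\ne s}|\alpha_{rs}|^4$, over positive indices, and $|a+b|^4\ge|a|^4/8-|b|^4$.

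(a) For frequencies $j<k$ in one sweep, (A.5) gives $|\alpha^{(0)}_{rs}|\ge c|\sin(\pi x(j,k))|/(k-j)$. Apply Proposition A.3 to each sweep. The fourth powers of the entries of $\alpha-\alpha^{(0)}$ sum to at most $CTw^2$ by Proposition A.2(a).

(b) Consider pairs in one sweep with $j_r=j_s+1$. Their windows share $N-1$ points, and
$$\Big|\sum_{|\nu|\le m}\nu e^{2\pi\mathrm i\nu/N}\Big|=\frac N{2\sin(\pi/N)}\ge\frac{N^2}{2\pi}.$$
By (A.4), uniformly over these pairs,
$$|\alpha^{(1)}_{rs}|\ge\big(c\,|\partial_uF(t_s/T,\omega_s)|-o(1)\big)\,m/T.$$
The continuous function $|\partial_uF|$ is bounded away from zero on some rectangle. That rectangle contains a positive proportion of the design points.

Write $x=Tm^{-3/2}$ and $y=m^4T^{-3}$. By (A.2), (A.3) and (A.5), the other three components of $\alpha$ contribute at most $C(T\ln^4m/m^4+1/T)=o(x)$ to the sum of fourth powers over these pairs. Hence $\sigma^2\ge c(f_0)y-o(x)$. Part (a) gives $\sigma^2\ge cx-Cy$. Adding a large fixed multiple of the former inequality to the latter proves (b).

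(c) Equal frequencies in adjacent sweeps have $\langle g_r,g_s\rangle=(m+1)/N>1/2$. There are at least $cT$ such pairs, and the entries of $\alpha-\alpha^{(0)}$ are $O(\sqrt w)=o(1)$. □

### A.2 An upper bound for the moduli of a Gaussian vector

We use the truncated second moment method, familiar from minimax testing (Ingster and Suslina, 2003), and average over the unobserved phases. The difficulty is that $\|A\|$ is only known to be bounded. The covariance matrix may be singular, and large eigenvalues can make the untruncated second moment infinite.

For $z=(z_1,\dots,z_n)\in(\mathbb R^2)^n$, let $D=D(z)$ be block diagonal with blocks
$$D_s=\begin{pmatrix}z_{s1}&-z_{s2}\\ z_{s2}&z_{s1}\end{pmatrix}.$$
For a matrix $B$ write $B'=DBD^\top$. Under $\mathrm E_z$ and $\mathrm P_z$, the $z_s$ are independent and uniform on the unit circle, so that $D$ is orthogonal.

**Proposition A.5.** *For a vector $b$, an $L$-Lipschitz function $\Psi$ and a symmetric matrix $H$ with $\|H\|\le1/8$,*
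$$\mathrm E_ze^{b^\top z}\le e^{|b|^2/4},\qquad \mathrm E_ze^{\Psi-\mathrm E_z\Psi}\le e^{8L^2},\qquad \mathrm E_ze^{z^\top Hz}\le e^{\frac12\operatorname{tr}H+32\|H\|_F^2}.$$

*Proof.* We have $\mathrm E_ze^{b_s^\top z_s}=I_0(|b_s|)$, where $I_0(x)=\sum_k(x/2)^{2k}/k!^2\le e^{x^2/4}$. This proves the first bound.

A uniform angle is a smooth $\sqrt{2\pi}$-Lipschitz function of a standard normal variable. So Proposition P.1(b) gives $\mathrm E_ze^{\Psi-\mathrm E_z\Psi}\le \mathrm E_ze^{8|\nabla\Psi|^2}$ for smooth $\Psi$. The second bound follows by approximation. For the third, take $\Psi=z^\top Hz$ and note that
$$\mathrm E_ze^{32|Hz|^2}=\mathrm E_g\mathrm E_ze^{8g^\top Hz}\le\mathrm E_ge^{16|Hg|^2}=\det(I-32H^2)^{-1/2}\le e^{32\|H\|_F^2}.\qquad\square$$

If $B$ is symmetric, then $\operatorname{tr}(BB')=z^\top Hz$ for a symmetric $H$ whose blocks satisfy $\|H_{rs}\|\le\|B_{rs}\|_F^2$. Consequently, if $\max_s\sum_r\|B_{rs}\|_F^2\le1/40$ and $0\le a\le5$,
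$$\mathrm E_ze^{a\operatorname{tr}(BB')}\le\exp\Big(C\sum_s\|B_{ss}\|_F^2+C\sum_{r,s}\|B_{rs}\|_F^4\Big). \tag{A.6}$$

The following estimate handles nearly singular covariance matrices.

**Proposition A.6.** *If $0\preceq\Sigma\prec I$ and $\max_s\operatorname{tr}\Sigma_{ss}\le v\le1/80$, then*
$$\mathrm E_z\det(I-\Sigma\Sigma')^{-5}\le e^{Cnv^2}$$
*with an absolute constant $C$.*

*Proof.* Let $\zeta^a,\tilde\zeta^a$, $a=1,\dots,10$, be independent $\mathcal N(0,\Sigma)$ vectors. Gaussian integration gives
$$\det(I-\Sigma\Sigma')^{-5}=\mathrm E\exp\sum_a(\zeta^a)^\top D\tilde\zeta^a.$$
Put $x_s=\sum_a|\zeta^a_s|^2$ and $\tilde x_s=\sum_a|\tilde\zeta_s^a|^2$. We integrate over $z$ first, and then apply the Cauchy–Schwarz inequality to the series for $I_0$. This yields
$$\mathrm E_z\det(I-\Sigma\Sigma')^{-5}\le\mathrm E\prod_sI_0\big(\sqrt{x_s\tilde x_s}\big)\le\Big(\mathrm E\prod_sI_0(x_s)^{1/2}\Big)^2 .$$

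We use the known bound $I_0(x)\le e^x(1+2x)^{-1/2}$. It follows by comparing coefficients, since $I_0(x)^2=\sum_k\binom{2k}k^2(x/2)^{2k}/(2k)!$ and $\binom{2k}k^2\le16^k/(2k+1)$. Each $x_s$ is a sum of twenty squares $y_b^2$. By the inequality of arithmetic and geometric means,
$$I_0(x_s)^{1/2}\le\prod_{b=1}^{20}\varphi(y_b),\qquad\varphi(y)=e^{y^2/2}(1+40y^2)^{-1/80}.$$
It therefore suffices to prove $\mathrm E\prod_{r=1}^{2n}\varphi(y_r)\le e^{Cnv^2}$ for $y\sim\mathcal N(0,\Sigma)$.

Write the nonzero columns of $\Sigma^{1/2}$ as $\sqrt{c_r}\,u_r$ with $|u_r|=1$. Then $c_r\le v$ and $\sum c_ru_ru_r^\top=\Sigma\preceq I$. Apply Proposition P.1(d) to $f_r(x)=\varphi(\sqrt{c_r}x)^{1/c_r}$. With $\nu=1/(40c_r)\ge2$,
$$\mathrm Ef_r(g_1)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}(1+x^2/\nu)^{-\nu/2}dx=\sqrt{\frac\nu2}\,\frac{\Gamma((\nu-1)/2)}{\Gamma(\nu/2)}\le1+Cc_r .$$
Finally, $\prod_r(1+Cc_r)^{c_r}\le e^{Cnv^2}$. □

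**Theorem A.1.** *For every $K_0\ge1$ there are $c_0\in(0,1)$ and $C>0$ with the following property. Let $Y\sim\mathcal N(0,I+A)$, possibly singular, with $\|A\|\le K_0$. Let*
$$v\ge\max\Big\{n^{-1/2},\ \max_s\sum_r\|A_{rs}\|_F^2\Big\},\qquad\Delta^2=\beta^2+\sum_{r,s}\|A_{rs}\|_F^4+nv^3 .$$
*If $nv^3\le c_0$, then $P=qQ+P_*$, where $q\ge0$, $\int q^2dQ\le e^{C\Delta^2}$, and $P_*$ is a nonnegative measure of mass at most $Cnv^5$. In all cases, $d_{TV}(P,Q)\le C\Delta$.*

*Proof.* Constants in this proof depend only on $K_0$. The last assertion is trivial if $\Delta^2>c_0$. Otherwise it follows from the decomposition, because
$$\int(q-1)^2dQ\le e^{C\Delta^2}-1+Cnv^5\le C\Delta^2. \tag{A.7}$$

To prove the decomposition we may assume $I+A\succ0$. Indeed, apply that case to $\tau A$ and let $\tau\uparrow1$. The laws converge weakly to $P$. A weak $L_2(Q)$ limit point $q$ of the densities retains both bounds and satisfies $qQ\le P$.

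We will use $nv^2\ge1$, $v\le nv^3\le\min\{c_0,\Delta^2\}$ and $n\le v^{-3}$. We also have $\operatorname{tr}(A^2)_{ss}\le v$. Hence every function $\chi$ with $|\chi(x)-x|\le Cx^2$ satisfies
$$\sum_s\|\chi(A)_{ss}\|_F^2\le C(\beta^2+nv^2). \tag{A.8}$$
A constant $\theta\le1/200$ will be fixed in Step 5. We take $c_0=\theta/24$.

*Step 1: truncation.* Split $A$ spectrally into $A_0=A\,\mathbb 1\{A\le1/2\}$ and $A_1=A\,\mathbb 1\{A>1/2\}$. Write $Y=Y^0+\xi$ with independent $Y^0\sim\mathcal N(0,I+A_0)$ and $\xi\sim\mathcal N(0,A_1)$. Define
$$G=\Big\{\xi:\ \max_s|\xi_s|^2\le\theta,\ \ \sum_s|\xi_s|^4\le\theta/v\Big\}.$$
Since $A_1\preceq2A^2$, we have $\mathrm E|\xi_s|^2\le2v$. Thus $\sum|\xi_s|^4$ has mean at most $12nv^2\le\theta/(2v)$. Its variance is at most $C\sum\mathrm E|\xi_s|^6\le Cnv^3$ by Proposition P.1(b). Chebyshev's inequality for this sum and Markov's inequality for each $|\xi_s|^{10}$ give
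$$\mathrm P(\xi\notin G)\le C\theta^{-5}nv^5.$$
Let $qQ$ and $P_*$ be the parts of $P$ coming from $\{\xi\in G\}$ and from its complement.

Let $\gamma=\mathcal N(0,I)$, and let $L$ and $L_0$ be the $\gamma$-densities of $Y$ and $Y^0$. As $A_0\xi=0$, the $\gamma$-density of $Y$ on $\{\xi\in G\}$ is
$$L_G(y)=L_0(y)\,\mathrm E_\xi\big[\mathbb 1_G(\xi)e^{\xi^\top y-|\xi|^2/2}\big]\le L(y).$$
Under $\gamma$, the phases are uniform and independent of the moduli. So $q$ is the phase average $\mathrm E_zL_G(D^\top y)$, and
$$\int q^2dQ=\mathrm E_zJ(z),\qquad J(z)=\int L_G(y)L_G(D^\top y)\,d\gamma(y).$$

For symmetric $B\succ-I$ and orthogonal $D$, put
$$\Omega_B=(I+B)^{-1}+(I+B')^{-1}-I=(I+B)^{-1}(I-BB')(I+B')^{-1}.$$
If $\Omega_B\succ0$, then the $\gamma$-density $L_B$ of $\mathcal N(0,I+B)$ satisfies
$$\int L_B(y)L_B(D^\top y)e^{b^\top y}d\gamma(y)=\det(I-BB')^{-1/2}\exp\big(\tfrac12b^\top\Omega_B^{-1}b\big). \tag{A.9}$$

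*Step 2: a crude bound over all phases.* We show that, with $C_1$ independent of $\theta$,
$$\mathrm E_zJ^2\le\exp\{C_1(\beta^2+nv^2+\theta/v)\}. \tag{A.10}$$

Let $U=A(I+A)^{-1}\mathbb 1\{|A|\le1/2\}$ and $H=U+6U^2$. Then $U\preceq I/3$, $\|H\|\le5$, $H\xi=0$ and $(I+A_0)^{-1}\succeq I-U$. Therefore $\Omega_{A_0}\succeq I-U-U'\succeq I/3$, and
$$\Omega_{A_0}^{-1}\preceq I+(U+U')+3(U+U')^2\preceq I+H+H'.$$
The matrix $M_0=A_0A_0'$ has singular values $\mu_j<1$. Since $|\operatorname{tr}M_0^k|\le\sum_j\mu_j^k$,
$$-\ln\det(I-M_0)-\operatorname{tr}M_0\le\sum_j\sum_{k\ge2}\frac{\mu_j^k}k\le-\sum_j\ln(1-\mu_j^2)=-\ln\det\big(I-A_0^2(A_0^2)'\big).$$

Let $\tilde\xi$ be an independent copy of $\xi$. Apply (A.9) with $B=A_0$ and $b=\xi+D\tilde\xi$, and then Jensen's inequality. It follows that $J^2$ is at most the expectation, restricted to $\xi,\tilde\xi\in G$, of
$$e^{\operatorname{tr}(A_0A_0')}\cdot\det\big(I-A_0^2(A_0^2)'\big)^{-1}\cdot e^{2\xi^\top D\tilde\xi}\cdot e^{\xi^\top DHD^\top\xi}\cdot e^{\tilde\xi^\top D^\top HD\tilde\xi}.$$
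Fix $\xi,\tilde\xi\in G$. By Hölder's inequality it suffices to bound the fifth moment in $z$ of each factor.

- The first is at most $e^{C(\beta^2+nv^2)}$ by (A.6), (A.8) and $A_0^2\preceq A^2$.
- The second is at most $e^{Cnv^2}$ by Proposition A.6.
- The third is at most $\exp(25\sum_s|\xi_s|^2|\tilde\xi_s|^2)\le e^{25\theta/v}$ by Proposition A.5.
- For the fourth, $D^\top\xi$ has the law of $\Lambda z$ with $\Lambda=\operatorname{diag}(|\xi_s|I_2)$. We have $\|5\Lambda H\Lambda\|\le25\theta\le1/8$ and
$$|\operatorname{tr}\Lambda H\Lambda|+\|\Lambda H\Lambda\|_F^2\le C\sum_s\big(|\xi_s|^4+\|H_{ss}\|_F^2\big).$$
Proposition A.5 and (A.8) give a bound of the form (A.10). The fifth factor is treated in the same way.

This proves (A.10).

*Step 3: typical phases.* Since $D$ is linear in $z$, the set
$$\mathcal K=\big\{z:\ \max_s|z_s|\le1,\ \ \|ADA\|\le\tfrac12,\ \ \|ADA\|_F^2\le4nv^2\big\}$$
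is closed and convex. Write $ADA=\sum_s\Xi_s$ with $\Xi_s=A_{\cdot s}D_sA_{s\cdot}$, where $A_{\cdot s}$ and $A_{s\cdot}$ are a block column and a block row. Under $\mathrm P_z$ the summands are independent and symmetrically distributed. Moreover $\|\Xi_s\|_F\le v$, and both $\sum\Xi_s\Xi_s^\top$ and $\sum\Xi_s^\top\Xi_s$ are $\preceq vA^2$. Conditioning on the $z_s$ up to sign and using Proposition P.1(c), we obtain
$$\mathrm E_z\|ADA\|_F^2\le nv^2,\qquad\mathrm E_z\|ADA\|_4^4\le Cnv^3,\qquad\mathrm P_z\big(\|ADA\|>\tfrac12\big)\le4ne^{-c/v}. \tag{A.11}$$
For arbitrary $z$,
$$\|ADA\|_F^2\le\sum_{r,s}|z_r||z_s|\,\|(A^2)_{rs}\|_F^2\le K_0^2v|z|^2.$$
So the seminorm $\|ADA\|_F$ is $K_0\sqrt v$-Lipschitz. By Proposition A.5, it exceeds $2\sqrt n\,v$ with probability at most $e^{-cnv}\le e^{-c/v}$. Thus, with $c_1$ independent of $\theta$,
$$\mathrm P_z(\mathcal K^c)\le5ne^{-c_1/v}. \tag{A.12}$$

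*Step 4: a sharp bound for typical phases.* Put $M=ADAD^\top$ and, on $\mathcal K$,
$$\Psi(z)=\sum_{k\ge2}\frac{\operatorname{tr}M^k}{2k}.$$
Suppose that $z\in\mathcal K$ and all $|z_s|=1$. The symmetric matrices $\Omega_{\tau A}$, $0\le\tau\le1$, are invertible because $\|M\|\le1/2$. They equal $I$ at $\tau=0$, so they are all positive definite. By $L_G\le L$ and (A.9),
$$J(z)\le\det(I-M)^{-1/2}=\exp\big(\tfrac12\operatorname{tr}M+\Psi(z)\big). \tag{A.13}$$

The derivative of $\Psi$ in direction $\dot z$, with $\dot D=D(\dot z)$, is
$$\tfrac12\operatorname{tr}\big[M(I-M)^{-1}\big(A\dot DAD^\top+ADA\dot D^\top\big)\big].$$
On $\mathcal K$ we have $\|M\|_F\le2\sqrt n\,v$. Also $\|A\dot D\|_F$ and $\|A\dot D^\top\|_F$ are at most $\sqrt v\,|\dot z|$. Hence $\Psi$ is $C\sqrt{nv^3}$-Lipschitz on the convex set $\mathcal K$. Let $\tilde\Psi$ be its composition with the nearest point projection onto $\mathcal K$. This function has the same Lipschitz bound, and $|\tilde\Psi|\le Cn$.

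We claim that $\mathrm E_z\tilde\Psi\le C\Delta^2$. On $\mathcal K$,
$$\Psi\le\Phi:=\tfrac14\operatorname{tr}M^2+\tfrac16\operatorname{tr}M^3+\|M\|_4^4,$$
and $|\Phi|\le Cn$ for all orthogonal $D$. By (A.12) and $n\le v^{-3}$, it follows that $\mathrm E_z\tilde\Psi\le\mathrm E_z\Phi+Cv$. The last term of $\Phi$ is controlled by (A.11).

For the traces, let $A_\circ$ be $A$ with its diagonal blocks set to zero, and let $M_\circ=A_\circ A_\circ'$. Then $\|M-M_\circ\|_F\le2\beta\sqrt v$. As in (A.11), $\mathrm E_z\|M_\circ\|_F^2\le nv^2$. So for $k=2,3$,
$$\mathrm E_z|\operatorname{tr}M^k-\operatorname{tr}M_\circ^k|\le C\beta\sqrt v\;\mathrm E_z\big(\|M\|_F+\|M_\circ\|_F\big)\le C\beta\sqrt{nv^3}\le C\Delta^2.$$

Expand $\operatorname{tr}M_\circ^k$ over cyclic sequences of $2k$ block indices. Neighbouring indices must differ. Since $z_s$ and $-z_s$ have the same law, a term has mean zero unless every index occurs an even number of times. For $k=2$, only the sequences $(r,s,r,s)$ remain. For $k=3$, three distinct indices occur twice each, and each pair of them is adjacent exactly twice. Thus
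$$|\mathrm E_z\operatorname{tr}M_\circ^2|\le\sum_{r,s}\|A_{rs}\|_F^4,\qquad|\mathrm E_z\operatorname{tr}M_\circ^3|\le C\sum_{r,s,t}\|A_{rs}\|_F^2\|A_{rt}\|_F^2\|A_{st}\|_F^2\le Cnv^3 .$$
This proves the claim. Now (A.13), (A.6) and Proposition A.5 give
$$\mathrm E_z[\mathbb 1_{\mathcal K}J]\le\big(\mathrm E_ze^{\operatorname{tr}M}\big)^{1/2}\big(\mathrm E_ze^{2\tilde\Psi}\big)^{1/2}\le e^{C\Delta^2}.$$

*Step 5: conclusion.* Choose $\theta\le1/200$ so small that $C_1(c_0+\theta)\le c_1/2$. Since $nv^2\le c_0/v$, the Cauchy–Schwarz inequality with (A.10) and (A.12) yields
$$\mathrm E_z[\mathbb 1_{\mathcal K^c}J]\le\sqrt{5n}\,e^{-c_1/(4v)}e^{C_1\beta^2/2}\le Cv\,e^{C\Delta^2}\le C\Delta^2e^{C\Delta^2}.$$
Adding the bound of Step 4 gives $\int q^2dQ\le e^{C\Delta^2}$. □

### A.3 A matching lower bound

**Proposition A.7.** *Let $\|A\|\le K_0$, $\sigma>0$ and $\|h\|\beta^2\le\sigma^2/2$. With constants depending only on $K_0$:*

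*(a) $d_{TV}(P,Q)\ge\sigma^2/(\sigma^2+C)$.*

*(b) Let $v$, $\Delta$ and $c_0$ be as in Theorem A.1. If $\Delta^2\le c_0$, $\sigma\ge\vartheta\Delta$ and $v\le c\vartheta$ for some $\vartheta>0$, then $d_{TV}(P,Q)\ge c\vartheta\sigma$.*

*Proof.* Consider the statistic
$$S=\frac1\sigma\sum_{r,s}h_{rs}(R_r-1)(R_s-1).$$
Under $Q$ it has mean zero and variance two, and $\mathrm E_QS^4\le C$ by Proposition P.1(b). Let $b_s=\mathrm E_PR_s-1$, so that $|b|\le\beta$. Then
$$\mu:=\mathrm E_PS=\sigma+b^\top hb/\sigma\in[\sigma/2,\,3\sigma/2].$$
The row sums of $h$ are at most $K_0^2$, so $\|h\|\le C$.

The gradient of $S$ with respect to $Y_s$ is $2Y_sV_s/\sigma$, where $V_s=\sum_rh_{rs}(R_r-1)$. The variance bound of Proposition P.1(b) gives $\mathrm E_PV_s^2\le C\sum_rh_{rs}^2+(hb)_s^2$. Applying it to $S$, followed by the Cauchy–Schwarz inequality and the fourth moment bound, we get
$$\operatorname{Var}_PS\le C\sigma^{-2}\sum_s\mathrm E_PV_s^2\le C\big(1+\|h\|^2\beta^2/\sigma^2\big)\le C.$$

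(a) By the Cauchy–Schwarz inequality,
$$\mu^2=\Big(\int(S-\mu/2)\,d(P-Q)\Big)^2\le2d_{TV}(P,Q)\big(\operatorname{Var}_PS+\operatorname{Var}_QS+\mu^2/2\big).$$
Rearranging proves (a).

(b) Here $\sigma\le\Delta\le1$, so $\mathrm E_PS^2\le C$. For any $L>0$, Theorem A.1 and (A.7) give
$$\begin{aligned}\frac\sigma2\le\int S\,d(P-Q)&\le2L\,d_{TV}(P,Q)+\int_{|S|>L}|S|\,|q-1|\,dQ+\int|S|\,dP_*\\&\le2L\,d_{TV}(P,Q)+C\Delta/L+Cv\Delta .\end{aligned}$$
Take $L=8C/\vartheta$. If $v\le\vartheta/(8C)$, the last two terms add up to at most $\sigma/4$, which proves (b). □

### A.4 Proofs of the results in Section 3

*Proof of Theorem 3.1.* (a) By Proposition A.2, Theorem A.1 applies with $v=C(m^{-1/2}+m^2/T^2)$. This is at least $n^{-1/2}$ because $n\ge m$. Moreover,
$$\Delta^2\le C\big(\eta_T^2+Tm^{-3/2}+Tw^2+Tv^3\big)\le C\psi_T^2 .$$

(b) Proposition A.4(b) gives $\sigma\ge c\psi_T\ge c\Delta$, with $c$ depending on $f_0$. Since $\|h\|\le v\to0$ and $\beta\le\Delta$, Proposition A.7 applies for large $T$. Its part (a) gives $d_T\ge1-C\psi_T^{-2}$, and also $d_T\ge c$ when $\Delta^2>c_0$. When $\Delta^2\le c_0$, its part (b) gives $d_T\ge c\psi_T$.

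(c) For a constant filter, $\Gamma=\mathcal C$ and $\phi_s=0$, so $\alpha^{(1)}=\alpha^{(3)}=0$. The proofs of Propositions A.2 and A.4(a) then apply with $w$ replaced by $1/m$ and $\eta_T$ by $T^{1/2}\ln m/m$. With $v=Cm^{-1/2}$ we obtain $\sigma\asymp\Delta\asymp T^{1/2}m^{-3/4}$, and we conclude as in (a) and (b).

(d) Here $\sigma^2\ge cT$ by Proposition A.4(c), while $\|h\|\beta^2\le C\eta_T^2=o(T)$. Apply Proposition A.7(a). □

*Proof of Theorem 3.2.* (a) If $m^3=O(T^2)$, then $Tw^2$ and $\eta_T^2$ are $O(T\ln^2m/m^2)=o(Tm^{-3/2})$. Propositions A.2(a) and A.4(a) give $\sigma^2\ge cTm^{-3/2}$ and $\|h\|\beta^2=o(\sigma^2)$, uniformly in the permutations. Apply Proposition A.7(a).

(b) Since $\alpha^{(0)}=0$, Theorem A.1 applies with $v=n^{-1/2}+Cw$. It gives
$$\Delta^2\le C\big(\eta_T^2+Tw^2+T^{-1/2}\big)\le C\eta_T^2,$$
where we used $Tw^2\ge T^{-1/3}$. □

*Proof of Corollary 3.3.* (a) Take $v$ as in the proof of Theorem 3.1(a). In the stated range, $nv^3\le C(C_0^{-3/2}+o(1))$, which is eventually at most $c_0$ if $C_0$ is large. Also $\Delta=O(1)$. By Theorem A.1 and the Cauchy–Schwarz inequality,
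$$P_T(B_T)\le e^{C\Delta^2}Q_T(B_T)^{1/2}+Cv^2\to0 .$$
In the two other ranges $d_T\to1$, by Theorems 3.2(a) and 3.1(b) respectively. So there are events with $Q_T(B_T)\to0$ and $P_T(B_T)\to1$.

(b) Let $\mu$ and $\nu$ be the joint laws of the parameter and the ordinates obtained from $P_T$ and $Q_T$. Their conditional laws given the ordinates are the two posteriors. Let $\tilde\nu$ combine the $\mu$-marginal of the ordinates with the conditional law under $\nu$. The expectation to be bounded equals $d_{TV}(\mu,\tilde\nu)$.

The distance $d_{TV}(\nu,\tilde\nu)$ equals the distance between the two marginals of the ordinates, so it is at most $d_{TV}(\mu,\nu)$. Hence $d_{TV}(\mu,\tilde\nu)\le2d_{TV}(\mu,\nu)\le C\psi_T$, by the uniformity in Theorem 3.1(a). □
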